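\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\E}{\mathbb{E}}
\newcommand{\lb}{\bar{\lambda}}
\newcommand{\la}{\lambda_\circ}
\newcommand{\Km}{K_{\max}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Scale-Free Delay Guarantees for Power Aware Scheduling with Mutual Information Accumulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a wireless link that sends i.i.d.\ variable-length packets with rateless codes. The link has finitely many power levels and finitely many i.i.d.\ channel states. In any time window, the energy spent may exceed the average budget by at most $B$. The algorithm of Wei and Neely guarantees an average delay within $\mathcal{O}(L_{\max}^2/B)$ of the optimum, where $L_{\max}$ is the largest packet length. We reduce this gap to $\mathcal{O}(\chi/B)$, where $\chi=\E[L^2]/\E[L]^2$ does not depend on the scale of the packet length $L$. When the budget is not itself one of the power levels, the gap is smaller by a further factor $\exp(-c\min\{\E[L],\sqrt{B/\chi}\})$. The bounds hold for all $B\geq B_0$, and all constants depend only on the link. Our algorithm knows neither the packet length distribution nor the channel distribution. A converse on a two-level link shows that the dependence on $B$, $\chi$ and $\E[L]$ is optimal in the worst case over length distributions, up to the constants in front and in the exponent.
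\end{abstract}

\section{Introduction}
Consider a source that delivers packets one after another over a slotted fading channel. In every slot it selects a power level without seeing the channel. The receiver adds up mutual information until it can decode, and it reports its progress after each slot. The source wants a small average number of slots per packet and has an average power budget $\beta$. Wei and Neely \cite{WN15} introduced this problem. They proved that a frame-based algorithm with parameter $V$ meets the budget and has average delay at most $\theta^*+C_0/V$ with probability 1. Here $\theta^*$ is the optimal delay, and $C_0$ is of order $L_{\max}^2$.

The price of a large $V$ is burstiness. Let $B$ bound the amount by which the energy spent in a time window exceeds the budget of that window. This is the battery capacity needed to run the source from a supply of constant power $\beta$. The queue bound of \cite{WN15} gives $B=\mathcal{O}(V+L_{\max})$, so that result asks for $B$ of order $L_{\max}^2/\epsilon$ to come within $\epsilon$ slots of $\theta^*$. Our goal is to remove this dependence on packet size. There are two obstacles: (i) One packet may use far more energy than the battery holds, so the backlog cannot be treated as constant during a frame. (ii) The target is an additive error of a fraction of a slot, so rounding effects cannot be neglected however long the packet is.

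We work in the drift-plus-penalty framework for renewal systems \cite{Neely10,Neely13}. Later works in this framework remove the need for statistics \cite{WN16} and obtain optimal adaptation times \cite{Neely24,Neely26}. Their constants depend on bounds or moments of the frame size. Other works improve the dependence on $\epsilon$ for a fixed system. Work \cite{HN11} obtains backlog $\mathcal{O}(\log^2(1/\epsilon))$ under a polyhedral condition on the dual function, and \cite{Neely16} obtains $\mathcal{O}(\log(1/\epsilon))$ for a link with a piecewise linear rate-power curve. For online linear programs with replenishment, \cite{Chen26} obtains logarithmic regret and storage for non-degenerate finite-support distributions, and a square-root regret lower bound for a degenerate one. These logarithmic results have constants that depend on the input distribution. For one fixed non-degenerate distribution, bounds of that kind decay faster in $B$ than ours. Our question is different: we ask what can be guaranteed for all length distributions at once, including degenerate and unbounded ones.

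Mutual information accumulation has also been studied for routing a single packet \cite{Draper11,UN12}. In our model the single-packet problem is a stochastic covering knapsack, also known as the renewal decision problem \cite{DLR78}. Such problems have turnpike properties: far from the end, it suffices to use items with the best ratio of cost to size \cite{SW67,DLR78,Piu23}. We use a form of this property with exponentially small error. It is an instance of the geometric convergence of undiscounted value iteration, due to Schweitzer and Federgruen \cite{SF79}. We also use the idea of steering a queue toward a target by an exponential Lyapunov function, which is due to Neely \cite{Neely06}.

This paper makes two contributions. Write $\mu=\E[L]$ and $\chi=\E[L^2]/\mu^2$. First, we give an online algorithm whose delay gap is at most $C\chi/B$ for all $B\geq B_0$. If $\beta$ is not a power level, the gap is at most
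\begin{equation}\label{eq:intro}
C\,\frac{\chi}{B}\,\exp\left(-c\min\left\{\mu,\sqrt{B/\chi}\right\}\right).
\end{equation}
The constants $B_0,C,c$ depend only on the link. Note that $\chi\leq L_{\max}/\mu$, and that $\chi\leq2$ for constant or geometric lengths of any mean. Thus a battery of size $\mathcal{O}(\chi/\epsilon)$ suffices for a gap of $\epsilon$. Under \eqref{eq:intro}, size $\mathcal{O}(\chi\log^2(1/\epsilon))$ suffices once $\mu$ exceeds a multiple of $\log(1/\epsilon)$. Theorem~\ref{thm:main} also covers lengths of infinite variance and, unlike \cite{WN15}, does not require the channel distribution to be known. Second, Theorem~\ref{thm:lower} exhibits a link on which \eqref{eq:intro} is attained up to the values of $C$ and $c$, even by the best policy that knows all statistics. It also shows that the exponential factor can fail when $\beta$ is a power level.

The improvement has two costs. Our dynamic program has one more state variable than that of \cite{WN15}. Also, our constants depend on the channel distribution and are not explicit, although the algorithm does not use them.

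\section{Problem Formulation}
We use the model of \cite{WN15}, except that packet lengths may be unbounded. In slot $t$ the source picks a power $P(t)$ from a finite set $\mathcal{P}$ with smallest element $P_1>0$ and largest element $P_{\max}$. The channel gains $\alpha(t)$ are i.i.d.\ on a finite set $\mathcal{A}$, with probabilities $\phi(\alpha)>0$. The receiver collects $K(\alpha(t),P(t))$ data units, where $K$ takes values in $\{1,\dots,\Km\}$ and is nondecreasing in the power. Put
\[
g(P)=\sum_{\alpha}\phi(\alpha)K(\alpha,P),\qquad b=\max_{P\in\mathcal{P}}|P-\beta|.
\]
We call $(\mathcal{P},\mathcal{A},\phi,K,\beta)$ the \emph{link}. The letters $C$ and $c$ denote positive constants that depend only on the link and may change from one occurrence to the next.

The packet lengths $L[0],L[1],\dots$ are i.i.d.\ copies of a positive integer $L$ with finite mean $\mu$, and are independent of the gains. Frame $f$ starts in slot $t_f$ and ends as soon as $L[f]$ units have been collected in it. Surplus units are lost. The duration and the excess energy of the frame are
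\[
T[f]=t_{f+1}-t_f,\qquad D[f]=\sum_{t=t_f}^{t_{f+1}-1}(P(t)-\beta).
\]
Hence $T[f]\leq L[f]$ and $|D[f]|\leq bL[f]$. Let $\mathcal{H}[f]$ denote the history before frame $f$, which does not include $L[f]$.

\begin{assumption}\label{as:info}
The source sees $L[f]$ when frame $f$ starts and learns $\alpha(t)$ after slot $t$. It knows $\mathcal{P}$, $\mathcal{A}$, $K$ and $\beta$. It is given neither $\phi$ nor the distribution of $L$.
\end{assumption}

The benchmark $\theta^*$ is the infimum of all $\theta$ for which some causal policy, allowed to know both distributions, satisfies with probability 1
\begin{equation}\label{eq:problem}
\limsup_{F\to\infty}\frac1F\sum_{f=0}^{F-1}T[f]\leq\theta,\qquad
\limsup_{F\to\infty}\frac1F\sum_{f=0}^{F-1}D[f]\leq0 .
\end{equation}
Our algorithm must obey the stronger \emph{burst constraint}
\begin{equation}\label{eq:burst}
\sum_{t\in I}(P(t)-\beta)\leq B\quad\text{for every finite interval of slots } I .
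\end{equation}
Define $\theta_B$ in the same way as $\theta^*$, with \eqref{eq:burst} replacing the second condition of \eqref{eq:problem}.

\begin{assumption}\label{as:feas}
We have $P_1<\beta$, and $g(P)<g(P_{\max})$ for every level $P\leq\beta$.
\end{assumption}

The first condition is also made in \cite{WN15}. The second excludes only a trivial case. If it fails, some level $P\leq\beta$ delivers as much as $P_{\max}$ in every channel state. Using that level forever attains $\theta^*$ with $B=0$.

\section{An Online Algorithm}
The algorithm attaches a price to excess energy. We first identify the prices that suit long packets, and then build a Lyapunov function whose slope stays close to them.

\subsection{Energy prices}\label{sec:prices}
Let $\lb=1/(\beta-P_1)$. At a price $\lambda\in[0,\lb]$, a slot at power $P$ costs $1+\lambda(P-\beta)\geq0$. Define
\[
\rho(\lambda)=\min_{P\in\mathcal{P}}\frac{1+\lambda(P-\beta)}{g(P)},\qquad
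r_\lambda(P)=1+\lambda(P-\beta)-\rho(\lambda)g(P)\geq0 .
\]
Call $P$ \emph{tight} at $\lambda$ if $r_\lambda(P)=0$. The function $\rho$ is concave and piecewise linear. Each of its one-sided derivatives equals $(P-\beta)/g(P)$ for a tight $P$. Let $\rho^*$ be its maximum and $[\lambda_-,\lambda_+]$ its set of maximizers. Then
\begin{equation}\label{eq:lpm}
\lambda_-=\max_{P>\beta}\frac{(\rho^*g(P)-1)^+}{P-\beta},\qquad
\lambda_+=\min_{P<\beta}\frac{1-\rho^*g(P)}{\beta-P},
\end{equation}
so $\lambda_\pm$ are continuous in $\phi$. Assumption~\ref{as:feas} gives $\rho'(0)>0$, and $\rho(\lb)=0<\rho(0)$. Hence $0<\lambda_-\leq\lambda_+<\lb$. The one-sided derivatives now give three facts:
\begin{itemize}
\item At $\lambda_+$ there are tight levels $P'<\beta\leq P''$.
\item At $\lambda_-$ there are tight levels $P'>\beta\geq P''$.
\item If $\lambda_-<\lambda_+$, then $\beta\in\mathcal{P}$, and $\beta$ is tight throughout $[\lambda_-,\lambda_+]$.
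\end{itemize}
We call the link \emph{regular} if $\lambda_-=\lambda_+$. In particular, every link with $\beta\notin\mathcal{P}$ is regular.

Fix $B\geq1$ and an integer $\nu\geq1$, and put $w=B/7$. For $u\in[0,1]$ let
\[
s(u)=\frac{e^{\nu u}-1}{e^\nu-1},\qquad v(u)=3u^2-2u^3 .
\]
Extend both functions by $0$ for $u<0$ and by $1$ for $u>1$. The \emph{price curve} and the Lyapunov function are defined on $\mathbb{R}$ by
\begin{equation}\label{eq:price}
\begin{aligned}
p(y)&=\lambda_--\lambda_-\,s\left(2-\frac yw\right)+(\lambda_+-\lambda_-)\,v\left(\frac yw-3\right)+(\lb-\lambda_+)\,s\left(\frac yw-5\right),\\
\Phi(q)&=\int_0^qp(y)\,dy .
\end{aligned}
\end{equation}
The curve $p$ is nondecreasing. It equals $0$ up to $w$, equals $\lambda_-$ on $[2w,3w]$, equals $\lambda_+$ on $[4w,5w]$, and equals $\lb$ from $6w$ on. Also $0\leq\Phi\leq\lb B$ on $[0,B]$.

\subsection{Proposed algorithm}\label{sec:alg}
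The algorithm keeps a virtual queue that is updated in every slot:
\begin{equation}\label{eq:queue}
Q(0)=0,\qquad Q(t+1)=\max\{Q(t)+P(t)-\beta,\,0\}.
\end{equation}
Write $Q[f]=Q(t_f)$. Start with $\hat\phi$ uniform and $\hat\nu=1$. Frame $f$ has two steps.
\begin{itemize}
\item If $f\in\{1,2,4,8,\dots\}$, refresh the estimates. Let $\hat\phi$ be the empirical distribution of all past gains. Let $\hat\nu$ be the largest integer $\nu\in[1,\sqrt B]$ such that
\[
\frac1f\sum_{i=0}^{f-1}\min\{L[i],B/\nu\}\geq\frac\nu2 .
\]
The value $\nu=1$ always qualifies.
\item Let $\hat\Phi$ be the function \eqref{eq:price} built from $\hat\phi$ and $\hat\nu$. Treating $\hat\phi$ as the channel distribution, send the packet with a policy that solves
\begin{equation}\label{eq:frame}
\min\ \E\left[T[f]+\hat\Phi(Q[f+1])\,\middle|\,Q[f],L[f]\right]
\quad\text{s.t. } Q(t)\leq B\text{ for } t_f<t\leq t_{f+1}.
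\end{equation}
\end{itemize}

\subsection{Solving \eqref{eq:frame} by a dynamic program}
The \emph{residual} $k$ is the packet length minus the units collected so far. We write the recursion for $(\phi,\Phi)$, and the algorithm runs it with $(\hat\phi,\hat\Phi)$. For $q\in[0,B]$ set $W(k,q)=\Phi(q)$ if $k\leq0$, and otherwise
\begin{equation}\label{eq:dp}
W(k,q)=\min_{P:\,q+P-\beta\leq B}\left\{1+\sum_\alpha\phi(\alpha)\,W\left(k-K(\alpha,P),(q+P-\beta)^+\right)\right\}.
\end{equation}
The level $P_1$ is always allowed, and $k$ decreases in every slot. By induction on $k$, the minimizers form an optimal policy and $W(L[f],Q[f])$ is the optimal value. Only finitely many states are reachable in a frame. If the numbers $P-\beta$ are multiples of a common unit, one table with $\mathcal{O}(\ell B)$ entries serves all packets of length at most $\ell$ until the next refresh.

\section{Performance Analysis}
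We first check the power constraint and bound $\theta^*$ from below. We then compare \eqref{eq:dp} with policies that use the bulk of a packet to move the queue toward the middle of $[0,B]$, and that optimize only the last part of the packet.

\subsection{Power constraint via the virtual queue}
\begin{lemma}\label{lem:queue}
The algorithm satisfies \eqref{eq:burst} on every sample path.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:queue}, the sum of $P(t)-\beta$ over $t'\leq t<t''$ is at most $Q(t'')-Q(t')$. The algorithm keeps the queue in $[0,B]$.
\end{IEEEproof}

\subsection{Optimization at a fixed price}
We need a law of large numbers that uses only first moments.

\begin{lemma}\label{lem:slln}
Let $X_f$ and $Z_f$ be determined by $\mathcal{H}[f+1]$, with $|X_f|\leq Z_f$. Suppose that the $Z_f$ are identically distributed and integrable, and that $Z_f$ is independent of $\mathcal{H}[f]$. Then $\frac1F\sum_{f<F}(X_f-\E[X_f|\mathcal{H}[f]])\to0$ with probability 1.
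\end{lemma}
\begin{IEEEproof}
For $X_f1\{Z_f\leq a\}$ this is the strong law for bounded martingale differences. By the ordinary strong law, the remaining terms contribute at most $2\E[Z_01\{Z_0>a\}]$ in the limit. Let $a\to\infty$.
\end{IEEEproof}

A \emph{frame policy} is a causal, possibly randomized, rule for sending one packet of length $\ell$. Let $S_i$ be its excess energy after $i$ slots, so that $S_0=0$ and $D=S_T$. Its \emph{$\lambda$-cost} is $\E[T+\lambda D]$. Let $m_\lambda(\ell)$ be the least $\lambda$-cost, with no constraint on the queue. As in \cite{WN15}, $m_\lambda(k)=0$ for $k\leq0$, and for $k\geq1$
\begin{equation}\label{eq:m}
m_\lambda(k)=\min_P\left\{1+\lambda(P-\beta)+\E\,m_\lambda(k-K(\alpha,P))\right\}.
\end{equation}
So there is a \emph{$\lambda$-optimal} policy that depends only on the residual. Since $|D|\leq b\ell$,
\begin{equation}\label{eq:lip}
|m_\lambda(\ell)-m_{\lambda'}(\ell)|\leq b\ell|\lambda-\lambda'| .
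\end{equation}
Every causal policy has $\E[T[f]+\lambda D[f]\,|\,\mathcal{H}[f]]\geq\E\,m_\lambda(L)$. Lemma~\ref{lem:slln} and \eqref{eq:problem} therefore give
\begin{equation}\label{eq:dual}
\E\,m_\lambda(L)\leq\theta^*\qquad\text{for all }\lambda\in[0,\lb].
\end{equation}

Each gain is independent of the power chosen in its slot. Hence a stopping time $\tau\leq T$ with residual $k_\tau$ satisfies Wald's identity
\begin{equation}\label{eq:wald}
\E[\tau+\lambda S_\tau]=\rho(\lambda)\,\E[\ell-k_\tau]+\E\sum_{i=0}^{\tau-1}r_\lambda(P(i)),
\end{equation}
where slots are counted from the start of the frame. Take $\tau=T$, and use a tight level throughout for the upper bound. This gives
\begin{equation}\label{eq:sandwich}
\rho(\lambda)k\leq m_\lambda(k)\leq\rho(\lambda)(k+\Km)\qquad(k>-\Km).
\end{equation}
The following turnpike property is proved in Appendix~\ref{app:turnpike}.

\begin{lemma}\label{lem:turnpike}
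Let $\lambda\in\{\lambda_-,\lambda_+\}$, $\ell\geq1$ and $x\geq0$. Suppose a frame policy chooses arbitrarily among the levels tight at $\lambda$ while the residual exceeds $x$, and is $\lambda$-optimal afterwards. Then its $\lambda$-cost is at most $m_\lambda(\ell)+Ce^{-cx}$.
\end{lemma}

\subsection{Key drift inequality}
Call an integer $\nu$ \emph{admissible} if
\[
1\leq\nu\leq\sqrt B\qquad\text{and}\qquad\E\min\{L,B/\nu\}\geq\nu/4 .
\]
In this subsection $\Phi$ and $W$ are built from the true $\phi$ and an admissible $\nu$. We assume $B\geq B_0$, where $B_0$ is a sufficiently large constant of the link. Define
\[
J(\ell,q)=W(\ell,q)-\Phi(q),\qquad M=\frac{w}{4b\nu},\qquad\psi_B=\E\min\{L,L^2/B\}.
\]
Then $M\geq\sqrt B/(28b)\geq2$. With $c_1=\frac14\min\{1,1/(28b)\}$, admissibility gives
\begin{equation}\label{eq:M}
M\geq\E\min\{L,M\}\geq c_1\nu .
\end{equation}

\begin{lemma}\label{lem:compare}
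Let $q\in[0,B]$. Suppose a frame policy always has $|S_i|\leq w/2$. If $q>6w$, suppose also that it always has $S_i\leq0$. Then
\[
J(\ell,q)\leq\E[T+\Phi(q+D)-\Phi(q)].
\]
\end{lemma}
\begin{IEEEproof}
After $i$ slots the queue equals $\max\{q+S_i,\ S_i-\min_{j\leq i}S_j\}$. The first entry is at most $B$ and the second is at most $w$, so the policy is feasible in \eqref{eq:dp}. Since $\Phi$ vanishes on $(-\infty,w]$, its value at the final queue is $\Phi(q+D)$.
\end{IEEEproof}

We sort the queue states into three kinds. On a regular link, $q$ is \emph{upper} if $q\geq3.5w$ and \emph{lower} otherwise. On any other link, $q$ is \emph{upper} if $q\geq4.5w$, \emph{lower} if $q\leq2.5w$, and \emph{inner} otherwise. Set $\la=\lambda_+$ for an upper state and $\la=\lambda_-$ for a lower state. For both kinds put
\[
\lambda=p(q),\qquad\delta=|\lambda-\la|,\qquad\delta_1=(\delta-2\lb e^{-\nu})^+ .
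\]

\begin{lemma}\label{lem:outer}
Let $q$ be an upper or lower state, and let $n=\min\{\ell,M\}$. Then
\begin{align}
J(\ell,q)&\leq m_\lambda(\ell)+C(\delta+e^{-\nu})\ell^2/M&&\text{if }\ell\leq M,\label{eq:short}\\
J(\ell,q)&\leq m_{\la}(\ell)+Ce^{-cn}-c\,\delta_1n&&\text{if }\ell\geq2.\label{eq:long}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $I=[q-2bM,q+2bM]$ and note that $2bM=w/(2\nu)\leq w/2$. For $y\in I$ we have $|p(y)-\la|=a\,s(u)$. Here $(a,u)=(\lb-\lambda_+,\,y/w-5)$ for an upper state, and $(a,u)=(\lambda_-,\,2-y/w)$ for a lower state. The function
\[
y\mapsto|p(y)-\la|+\frac{a}{e^\nu-1}
\]
has a $(\nu/w)$-Lipschitz logarithm on $I$. It therefore stays within a factor $e^{1/2}<2$ of its value at $q$. Since $a/(e^\nu-1)\leq2\lb e^{-\nu}$, almost every $y\in I$ satisfies
\begin{equation}\label{eq:local}
p'(y)\leq C(\delta+e^{-\nu})/M,\qquad|p(y)-\la|\geq\delta_1/2 .
\end{equation}

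\textit{Proof of \eqref{eq:short}:} Use a $\lambda$-optimal policy. If $q>6w$ then $\lambda=\lb$, and we take the policy that always uses $P_1$. That policy is $\lb$-optimal because its cost is zero. We have $|S_i|\leq b\ell\leq bM$, so Lemma~\ref{lem:compare} applies. By \eqref{eq:local},
\[
\Phi(q+D)-\Phi(q)\leq\lambda D+C(\delta+e^{-\nu})\ell^2/M .
\]

\textit{Proof of \eqref{eq:long}:} Let $q$ be upper. Take levels $P'<\beta\leq P''$ that are tight at $\la$. Put $\gamma=|P'-\beta|$ and $\eta=\gamma/(4b\Km)\leq1/4$. Send the packet in two phases.
\begin{enumerate}
\item While the residual exceeds $\eta n$, use $P'$ if $S_i>-bn$ and use $P''$ otherwise.
\item Finish with a $\la$-optimal policy.
\end{enumerate}
In the first phase $S_i\in[-bn-b,0]$. The excess falls by $\gamma$ per slot until it is at most $-bn$. From then on it is at most $-bn+b\leq-bn/2$, because $n\geq2$. The phase lasts at least $(\ell-\eta n)/\Km\geq n/(2\Km)$ slots, so it ends with $S_i\leq-\gamma n/(2\Km)$. The second phase has at most $\eta n$ slots and changes the excess by at most $b\eta n=\gamma n/(4\Km)$. Therefore
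\[
-2bn\leq S_i\leq0\ \text{ for all }i,\qquad|D|\geq\frac{\gamma n}{4\Km} .
\]
So Lemma~\ref{lem:compare} applies and $q+D\in I$. Since $p\geq\la$ on $I$, \eqref{eq:local} gives
\[
\Phi(q+D)-\Phi(q)\leq\la D-\delta_1|D|/2 .
\]
Lemma~\ref{lem:turnpike} with $x=\eta n$ now yields \eqref{eq:long}.

For a lower state take tight levels $P'>\beta\geq P''$, and use $P'$ in the first phase exactly when $S_i<bn$. The same argument gives $0\leq S_i\leq2bn$ and $D\geq\gamma n/(4\Km)$. Lemma~\ref{lem:compare} applies because $q\leq6w$. The last display holds because $p\leq\la$ on $I$.
\end{IEEEproof}

Inner states occur only when $\beta\in\mathcal{P}$. They are treated in Appendix~\ref{app:inner}.

\begin{lemma}\label{lem:inner}
For every inner state $q$ there is $\lambda'\in[\lambda_-,\lambda_+]$ such that $J(\ell,q)\leq m_{\lambda'}(\ell)+C/B$ for all $\ell\geq1$.
\end{lemma}

We can now prove the key inequality.

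\begin{lemma}\label{lem:key}
For every admissible $\nu$ and every $q\in[0,B]$,
\[
\E\,J(L,q)\leq\theta^*+Ce^{-c\nu}\min\{1,\psi_B\}+C(\lambda_+-\lambda_-)/B .
\]
\end{lemma}
\begin{IEEEproof}
If $q$ is inner, then $\lambda_+-\lambda_-$ is a positive constant of the link, and the claim follows from Lemma~\ref{lem:inner} and \eqref{eq:dual}. Otherwise put $\Delta=\E\,J(L,q)-\theta^*$. We bound $\Delta$ in two ways.

The first bound compares with the price $\lambda$. For $\ell>M$, the relations \eqref{eq:long}, \eqref{eq:lip} and \eqref{eq:M} give $J(\ell,q)\leq m_\lambda(\ell)+C(\delta+e^{-c\nu})\ell$. For $\ell\leq M$ we use \eqref{eq:short}. By \eqref{eq:dual},
\begin{equation}\label{eq:A}
\Delta\leq C(\delta+e^{-c\nu})\,\E\min\{L,L^2/M\}\leq C\nu(\delta+e^{-c\nu})\psi_B .
\end{equation}

The second bound compares with the price $\la$. Fix $x\in[2,M]$. For $\ell\leq x$, \eqref{eq:short} and \eqref{eq:lip} give $J(\ell,q)\leq m_{\la}(\ell)+C(\delta_1+e^{-\nu})x$. For $\ell>x$ we use \eqref{eq:long}, in which $n\geq x$. By \eqref{eq:M}, $\E[\min\{L,M\}1\{L>x\}]\geq c_1\nu-x$. Hence \eqref{eq:dual} gives link constants $C_2,c_2>0$ with
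\[
\Delta\leq\delta_1(C_2x-c_2\nu)+Cxe^{-\nu}+Ce^{-cx}.
\]
Let $\kappa=\min\{c_1,c_2/(2C_2)\}$. If $\kappa\nu\geq2$, take $x=\kappa\nu$, which is at most $M$ by \eqref{eq:M}. This yields
\begin{equation}\label{eq:B}
\Delta\leq Ce^{-c\nu}-c\,\delta .
\end{equation}
If $\kappa\nu<2$, take $x=2$ to get $\Delta\leq C$. Then $\nu$ and $\delta$ are bounded by link constants, so \eqref{eq:B} holds with a larger $C$.

Suppose $\Delta>0$, since otherwise there is nothing to prove. Then \eqref{eq:B} shows both $\Delta\leq Ce^{-c\nu}$ and $\delta\leq Ce^{-c\nu}$. Inserting the latter in \eqref{eq:A} and decreasing $c$ to absorb the factor $\nu$ gives $\Delta\leq Ce^{-c\nu}\psi_B$.
\end{IEEEproof}

\subsection{Near optimal delay}
Let $\nu_B$ be the largest integer $\nu\geq1$ with $\E\min\{L,B/\nu\}\geq\nu$. It exists for $B\geq1$ and is at most $\sqrt B$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:info} and \ref{as:feas} there are constants $B_0,C,c>0$, depending only on the link, with the following property. For every length distribution with finite mean $\mu$ and every $B\geq B_0$, the algorithm satisfies \eqref{eq:burst}, and with probability 1
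\begin{equation}\label{eq:main}
\limsup_{F\to\infty}\frac1F\sum_{f=0}^{F-1}T[f]\leq\theta^*+Ce^{-c\nu_B}\min\{1,\psi_B\}+\frac{C(\lambda_+-\lambda_-)}{B},
\end{equation}
where $\psi_B=\E\min\{L,L^2/B\}$. If also $\E[L^2]\leq\chi\mu^2$ for a finite number $\chi$, then with probability 1
\begin{equation}\label{eq:main2}
\limsup_{F\to\infty}\frac1F\sum_{f=0}^{F-1}T[f]\leq\theta^*+\frac{C\chi}{B}\,e^{-c\min\{\mu,\sqrt{B/\chi}\}}+\frac{C(\lambda_+-\lambda_-)}{B}.
\end{equation}
In particular the gap is then $\mathcal{O}(\chi/B)$. The last term of each bound vanishes on regular links, and so whenever $\beta\notin\mathcal{P}$.
\end{theorem}
\begin{IEEEproof}
The constraint is Lemma~\ref{lem:queue}. Let $\hat\phi_f,\hat\nu_f,\hat\Phi_f$ be the quantities used in frame $f$. Let $\Phi_f$ be built from the true $\phi$ and from $\hat\nu_f$. By the strong law, the following hold with probability 1:
\begin{itemize}
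\item For all large $f$, the integer $\hat\nu_f$ is admissible and $\hat\nu_f\geq\nu_B$. This is because only finitely many values of $\nu$ are tested.
\item $\hat\phi_f\to\phi$. Hence $\sigma_f=\max_{[0,B]}|\hat\Phi_f-\Phi_f|\to0$, by \eqref{eq:lpm}.
\end{itemize}

The set of policies allowed in \eqref{eq:dp} does not depend on the channel distribution. A frame with packet length $\ell$ involves at most $\ell$ gains, and the quantity averaged in \eqref{eq:frame} lies in $[0,\ell+\lb B]$. So replacing $(\hat\phi_f,\hat\Phi_f)$ by $(\phi,\Phi_f)$ changes the objective of any allowed policy by at most
\[
\varepsilon_f(\ell)=\sigma_f+(\ell+\lb B)\min\{1,\ell\|\hat\phi_f-\phi\|_1\}.
\]
The policy actually used is thus within $2\varepsilon_f(\ell)$ of optimal for $(\phi,\Phi_f)$. Dominated convergence gives $\sum_\ell\Pr(L=\ell)\varepsilon_f(\ell)\to0$.

Put $X_f=T[f]+\Phi_f(Q[f+1])-\Phi_f(Q[f])$. By Lemma~\ref{lem:key}, $\limsup_f\E[X_f|\mathcal{H}[f]]$ is at most the right side of \eqref{eq:main}. Since $|X_f|\leq L[f]+\lb B$, Lemma~\ref{lem:slln} gives the same bound for $\limsup_F\frac1F\sum_{f<F}X_f$. The function $\Phi_f$ changes only when $f$ is a power of two, so telescoping gives
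\[
\left|\sum_{f<F}(X_f-T[f])\right|\leq\lb B(2+\log_2F).
\]
This proves \eqref{eq:main}.

For \eqref{eq:main2}, let $\xi=\min\{\mu,\sqrt{B/\chi}\}$. The inequality $\min\{L,y\}\geq L-L^2/(4y)$ gives $\E\min\{L,\chi\mu\}\geq3\mu/4$. The map $y\mapsto\E\min\{L,y\}$ is concave, nondecreasing and zero at the origin. Therefore
\[
\E\min\{L,y\}\geq\tfrac34\min\{\mu,y/\chi\}\qquad(y>0).
\]
It follows that every integer $1\leq\nu\leq\xi/2$ has $\E\min\{L,B/\nu\}\geq\nu$. As $\nu_B\geq1$, we get $\nu_B\geq\xi/4$. Moreover $\min\{1,\psi_B\}\leq\min\{1,\chi\mu^2/B\}=\xi^2\chi/B$. Substitute these in \eqref{eq:main} and decrease $c$ to absorb $\xi^2$. The bound $\mathcal{O}(\chi/B)$ follows because $\chi\geq1$.
\end{IEEEproof}

\subsection{Tightness of the bound}
We use two links, both with $\beta=2$ and both satisfying Assumption~\ref{as:feas}.
\begin{itemize}
\item \emph{Link I} has $\mathcal{P}=\{1,3\}$. Power $1$ delivers one or two units with equal probability. Power $3$ always delivers two units. This link is regular.
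\item \emph{Link II} has $\mathcal{P}=\{1,2,3\}$ and a static channel. The three levels deliver $2$, $4$ and $5$ units.
\end{itemize}

\begin{theorem}\label{thm:lower}
There are absolute constants $C,c>0$ such that the following hold for all $\mu_0\geq1$ and $B\geq1$.
\begin{enumerate}
\item[(a)] On Link I, for every $\chi_0$ with $9\leq\chi_0\leq B$, there is a two-point length distribution with $\E[L]\geq\mu_0$, $\E[L^2]\leq\chi_0\E[L]^2$ and
\[
\theta_B-\theta^*\geq\frac{c\chi_0}{B}\,e^{-C\min\{\mu_0,\sqrt{B/\chi_0}\}} .
\]
\item[(b)] On Link I, every length distribution with $\E[L1\{L\geq2\}]\leq\Pr(L=1)$ has $\theta_B-\theta^*\geq\frac1{14}\E(L-2B-7)^+$.
\item[(c)] On Link II, for every integer $i\geq1$, the uniform distribution on $\{4i+1,4i+2\}$ has $\theta_B-\theta^*\geq c/B$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (a) matches \eqref{eq:main2} up to the values of $C$ and $c$. Under the condition of part (b), if $\Pr(L>x)=\Theta(x^{-a})$ with $1<a<2$, then both the lower bound and $\psi_B$ have order $B^{1-a}$. So \eqref{eq:main} has the right order for these heavy tails. Part (c) shows that the last term of \eqref{eq:main2} cannot be dropped.

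\appendices
\section{Proof of Lemma~\ref{lem:turnpike}}\label{app:turnpike}
Geometric convergence of this kind goes back to \cite{SF79}. We include a direct proof for our recursion.

Put $h(k)=m_\lambda(k)-\rho(\lambda)k$ for $k>-\Km$. It is bounded by \eqref{eq:sandwich}, and \eqref{eq:m} becomes
\begin{equation}\label{eq:h}
h(k)=\min_P\left\{r_\lambda(P)+\E\,h(k-K(\alpha,P))\right\}\qquad(k\geq1).
\end{equation}
Let $R$ be the number of units delivered in one slot at a uniformly random tight level. Let $d$ be the greatest common divisor of the support of $R$.

\textit{Step 1: $h$ converges along each residue class modulo $d$.} Fix a class and a member $k_0\geq1$. Let $H$ be the upper limit of $h$ along the class. Let $H(k_0)$ be the supremum of $h$ over members larger than $k_0-\Km$. From a member $k>k_0$, subtract independent copies of $R$ until the value is at most $k_0$. Let $U(k)$ be the probability of stopping exactly at $k_0$. By \eqref{eq:h} we have $h(j)\leq\E\,h(j-R)$ for all $j\geq1$, so
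\[
h(k)\leq H(k_0)-U(k)\,(H(k_0)-h(k_0)).
\]
The discrete renewal theorem \cite[Ch.~XIII]{Feller} says that the partial sums of copies of $R$ hit $jd$ with probability tending to $d/\E[R]$ as $j\to\infty$. Thus $U(k)\to d/\E[R]\geq1/\Km$, and
\[
0\leq H(k_0)-h(k_0)\leq\Km(H(k_0)-H).
\]
Since $H(k_0)\to H$, also $h(k_0)\to H$. Let $h_\infty$ be the $d$-periodic function formed by these limits, and put $u=h-h_\infty$.

\textit{Step 2: $|u(k)|\leq Ce^{-ck}$.} The function $h_\infty$ satisfies \eqref{eq:h}. Let $\mathcal{P}_k$ be its set of minimizers at $k$, which depends only on $k$ modulo $d$. Every other level misses the minimum by a fixed positive amount. Since $u\to0$, for all large $k$
\[
u(k)=\min_{P\in\mathcal{P}_k}\E\,u(k-K(\alpha,P)).
\]
Applying this recursion $d$ times defines a map $\Gamma:\mathbb{R}^{\Km}\to\mathbb{R}^{\Km}$. For each large multiple $k$ of $d$, it sends the window $(u(k-\Km+1),\dots,u(k))$ to the window ending at $k+d$. The map $\Gamma$ is positively homogeneous and nonexpansive in the maximum norm, and $\Gamma0=0$.

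Consequently $\mathcal{C}=\{z:\Gamma^nz\to0\}$ is a closed cone that $\Gamma$ maps into itself. The open sets $\{z:\|\Gamma^nz\|<1/2\}$ increase with $n$ and cover the compact set of unit vectors in $\mathcal{C}$. So a single $n$ has $\|\Gamma^nz\|\leq\|z\|/2$ for all $z\in\mathcal{C}$. By Step 1 the windows of $u$ lie in $\mathcal{C}$. Since $d\leq\Km$, they cover all large $k$. This proves the claim, after enlarging $C$ to handle the remaining $k>-\Km$. The constants depend only on the link, because $\lambda$ is one of the two numbers $\lambda_\pm$.

\textit{Step 3: the cost of the policy.} If $\ell\leq x$, the policy is $\lambda$-optimal. Otherwise let $\tau$ be the first time that the residual is at most $x$. Then $k_\tau>x-\Km$ and $k_\tau\equiv\ell\pmod d$. By \eqref{eq:wald}, the $\lambda$-cost equals
\[
\rho(\lambda)\ell+\E\,h(k_\tau)=m_\lambda(\ell)+\E\,u(k_\tau)-u(\ell)\leq m_\lambda(\ell)+Ce^{-cx}.
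\]
This proves the lemma.

\section{Proof of Lemma~\ref{lem:inner}}\label{app:inner}
Here $\lambda_-<\lambda_+$, and the level $\beta$ is tight on the whole interval $[\lambda_-,\lambda_+]$. This interval contains $\lambda=p(q)$. Let $\la$ be an endpoint nearest to $\lambda$, and put
\[
z=\frac{|\lambda-\la|}{\lambda_+-\lambda_-}\leq\frac12 .
\]
On $[2w,5w]$ only the $v$-term of \eqref{eq:price} varies. We have $v'\leq6\sqrt{\min\{v,1-v\}}$, and $v'$ is $6$-Lipschitz on $\mathbb{R}$. So for $|D|\leq w/2$,
\begin{equation}\label{eq:taylor}
\Phi(q+D)-\Phi(q)\leq\lambda D+C\sqrt z\,D^2/B+C|D|^3/B^2 .
\end{equation}
Consider the policy that uses $\beta$ while the residual exceeds $x$ and is $\la$-optimal afterwards. It has $|S_i|\leq bx$. By Lemma~\ref{lem:turnpike}, its $\lambda$-cost is at most
\begin{equation}\label{eq:sigma}
m_{\la}(\ell)+Ce^{-cx}+Czx .
\end{equation}

\textit{Case 1: $z<B^{-2}$.} Take $x=(\log B)/c$, with $c$ as in \eqref{eq:sigma}. For $B\geq B_0$ we have $bx\leq w/2$. Lemma~\ref{lem:compare}, \eqref{eq:taylor} and \eqref{eq:sigma} give $J(\ell,q)\leq m_{\la}(\ell)+C/B$.

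\textit{Case 2: $z\geq B^{-2}$.} Put $\Lambda=\log(1/z)\in[\log2,\,2\log B]$. Taking $x=\Lambda/c$ in \eqref{eq:sigma} shows that
\begin{equation}\label{eq:up}
m_\lambda(k)\leq m_{\la}(k)+Cz\Lambda\qquad\text{for all }k\geq1 .
\end{equation}
Fix a $\lambda$-optimal policy that depends only on the residual. Start it at $k$, and let $N$ count the slots in which it does not use $\beta$.

Let $\lambda_m=(\lambda_-+\lambda_+)/2$. On $[\lambda_-,\lambda_+]$ the function $r_{\cdot}(P)$ is nonnegative and affine with slope $P-\beta$. Hence $r_{\lambda_m}(P)\geq c$ for every $P\neq\beta$. By \eqref{eq:wald}, the $\lambda_m$-cost of the policy is at least $\rho^*k+c\,\E[N]$. The cost of a fixed policy is affine in the price, and $\lambda=(1-2z)\la+2z\lambda_m$. Using \eqref{eq:sandwich},
\[
m_\lambda(k)\geq(1-2z)m_{\la}(k)+2z(\rho^*k+c\,\E[N])\geq m_{\la}(k)+2z(c\,\E[N]-\rho^*\Km).
\]
Comparison with \eqref{eq:up} gives $\E[N]\leq C\Lambda$ for every starting residual. Markov's inequality then gives $\Pr(N\geq a)\leq1/2$ with $a=\lceil2C\Lambda\rceil$. By the strong Markov property, $\Pr(N\geq ja)\leq2^{-j}$ for all $j\geq1$. Thus $\E[N^2]\leq C\Lambda^2$ and $\E[N^3]\leq C\Lambda^3$.

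Now follow this policy until it has used $N_0=\lfloor w/(2b)\rfloor$ slots at levels other than $\beta$, and use $\beta$ from then on. The new policy has $|S_i|\leq w/2$ and $|D|\leq bN$. By \eqref{eq:wald} and \eqref{eq:sandwich}, the switch adds at most $\rho^*\Km\Pr(N\geq N_0)\leq C\Lambda^2/B^2$ to the $\lambda$-cost. Lemma~\ref{lem:compare} and \eqref{eq:taylor} give
\[
J(\ell,q)\leq m_\lambda(\ell)+C\left(\frac{\Lambda^2}{B^2}+\frac{\sqrt z\,\Lambda^2}{B}+\frac{\Lambda^3}{B^2}\right)\leq m_\lambda(\ell)+\frac CB ,
\]
since $\sqrt z\log^2(1/z)$ is bounded. This proves the lemma.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We reveal a block of packet lengths in advance and then choose the price. The resulting loss comes from fluctuations of the input, as in the hindsight lower bound of \cite{Chen26}.

\begin{lemma}\label{lem:block}
Let $0\leq\lambda<\lambda'\leq\lb$. Suppose some frame policy is $\lambda$-optimal for every length and, averaged over $L$, has $\E[D]\leq0$ and $\lambda\E[D]=0$. Put $Y(\ell)=(m_{\lambda'}(\ell)-m_\lambda(\ell))/(\lambda'-\lambda)$. Then for every $n\geq1$,
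\[
\theta_B-\theta^*\geq\frac{\lambda'-\lambda}{n}\,\E\left(\sum_{f=0}^{n-1}Y(L[f])-B\right)^+ .
\]
\end{lemma}
\begin{IEEEproof}
Repeating the given policy shows that $\theta^*\leq\E\,m_\lambda(L)$. Take any policy that obeys \eqref{eq:burst}, and a block of $n$ consecutive frames. Over the block $\sum D[f]\leq B$, so
\[
\sum(T[f]+\lambda D[f])\geq\sum(T[f]+\lambda'D[f])-(\lambda'-\lambda)B .
\]
Condition on the history before the block and on its $n$ lengths. The gains are still i.i.d. So the conditional mean of the left side is at least $\sum m_\lambda(L[f])$, and also at least $\sum m_{\lambda'}(L[f])-(\lambda'-\lambda)B$. The larger of these two numbers is
\[
\sum m_\lambda(L[f])+(\lambda'-\lambda)\left(\sum Y(L[f])-B\right)^+ .
\]
Average over the lengths, apply Lemma~\ref{lem:slln} to successive blocks, and use $\sum_{f<F}D[f]\leq B$.
\end{IEEEproof}

We also use the following estimate. A binomial variable $N$ with variance $\sigma^2\geq1$ has fourth central moment at most $4\sigma^4$. For $X=\E[N]-N$, H\"older's inequality gives
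\begin{equation}\label{eq:binom}
\E[X^+]=\frac12\E|X|\geq\frac{\E[X^2]^{3/2}}{2\,\E[X^4]^{1/2}}\geq\frac\sigma4 .
\end{equation}

Next we solve \eqref{eq:m} on Link I. For $j\geq1$ put
\[
\lambda_j=\frac{1}{7-2^{2-j}},\qquad\text{so that}\qquad\lambda_j-\lambda_{j+1}\geq\frac{2^{1-j}}{49}.
\]
Let $\pi_j$ be the policy that uses power $3$ exactly when the residual is even and at most $2j$. Let $Y_j(\ell)$ be its mean excess energy on a packet of length $\ell$.

\begin{lemma}\label{lem:linkI}
On Link I, the policy $\pi_j$ is $\lambda$-optimal for every $\lambda\in[\lambda_{j+1},\lambda_j]$. Moreover $Y_j(2j)=j$, and $-\ell\leq Y_j(\ell)\leq-\ell/4$ for $\ell\geq8j$.
\end{lemma}
\begin{IEEEproof}
Since $\lambda>1/7$, power $1$ is tight, $\rho=\rho(\lambda)=2(1-\lambda)/3$, and $r=r_\lambda(3)=(7\lambda-1)/3>0$. Let $h(k)=m_\lambda(k)-\rho k$ and $\zeta(k)=h(k)-h(k-1)$. Then $\zeta(0)=-\rho$, and \eqref{eq:m} becomes
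\[
\zeta(k)=\min\{-\zeta(k-1)/2,\ r-\zeta(k-1)\}.
\]
The two entries belong to powers $1$ and $3$. So power $3$ is optimal if $\zeta(k-1)\geq2r$, and power $1$ is optimal if $\zeta(k-1)\leq2r$. The signs of $\zeta$ alternate, and hence power $1$ is optimal at every odd $k$.

The positive numbers $a_i=\zeta(2i-1)$ satisfy
\[
a_1+r=2\lambda,\qquad a_{i+1}=\tfrac12\max\{a_i/2,\ a_i-r\}\leq a_i .
\]
If $a_i\geq2r$, then $a_{i+1}+r=(a_i+r)/2$. Also, $2^{2-i}\lambda-3r$ has the same sign as $\lambda_i-\lambda$. By induction, $a_i+r=2^{2-i}\lambda$ for $i\leq j+1$. It follows that $a_i\geq2r$ for $i\leq j$ and $a_i\leq2r$ for $i>j$. This proves optimality.

From length $2j$, the policy uses power $3$ in all of its $j$ slots. From length $\ell\geq8j$, it uses power $3$ at most $j$ times, and power $1$ between $(\ell-2j)/2$ and $\ell$ times. This gives the bounds on $Y_j$.
\end{IEEEproof}

\textit{Proof of (a):} We let $L=\ell$ with probability $\omega$ and $L=2j$ otherwise, where $\ell\geq8j$. Then $\E[L^2]\leq\ell\,\E[L]\leq\E[L]^2/\omega$, so the moment condition holds if $\omega\geq1/\chi_0$. We give one construction for each term of the minimum.
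\begin{enumerate}
\item Let $j=\lceil\mu_0\rceil$ and $\ell=\lfloor(\chi_0-1)j\rfloor\geq8j$, so that $\E[L]\geq\mu_0$. By Lemma~\ref{lem:linkI}, the number $y=j-Y_j(\ell)$ lies in $[\chi_0j/4,\chi_0j]$. Take $\omega=j/y\in[1/\chi_0,4/9]$. Then $\E\,Y_j(L)=0$, and Lemma~\ref{lem:block} applies with $\lambda=\lambda_{j+1}$, $\lambda'=\lambda_j$ and $Y=Y_j$.

Put $A=32B/\chi_0\geq1$ and $n=\lceil2A^2/\omega\rceil\leq3A^2/\omega$. Let $N$ count the long packets in a block. Its variance is at least $A^2$, and $\sum Y(L[f])=y(n\omega-N)$. By \eqref{eq:binom} and $yA\geq8B$, the expectation in Lemma~\ref{lem:block} is at least $yA/4-B\geq yA/8$. Therefore
\[
\theta_B-\theta^*\geq\frac{2^{1-j}}{49}\cdot\frac{j}{24A}\geq c\,2^{-\mu_0}\frac{\chi_0}{B}.
\]
\item Let $j=\lceil\sqrt{B/\chi_0}\rceil$ and $\omega=1/\chi_0$. Take an even $\ell\geq\chi_0\max\{\mu_0,4j\}$. Then $\E[L]\geq\mu_0$ and $\E\,Y_j(L)\leq j-\omega\ell/4\leq0$. When $2i\geq\ell$, the policy $\pi_i$ uses only power $3$ on both lengths, so $\E\,Y_i(L)>0$. Hence some $i\geq j$ has $\E\,Y_i(L)\leq0<\E\,Y_{i+1}(L)$. A mixture of $\pi_i$ and $\pi_{i+1}$ has $\E[D]=0$ and is $\lambda_{i+1}$-optimal.

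Apply Lemma~\ref{lem:block} with $\lambda=\lambda_{i+1}$, $\lambda'=\lambda_j$ and $n=\lceil2B/j\rceil$. At both prices it is optimal to send a packet of length $2j$ entirely at power $3$, so $Y(2j)=j$. Since $n\omega\leq2j+1$, all $n$ packets have length $2j$ with probability $(1-\omega)^n\geq e^{-4j-2}$. On that event $\sum Y(L[f])-B\geq nj/2$. Using $\chi_0\leq B$,
\[
\theta_B-\theta^*\geq\frac{2^{1-j}}{49}\cdot\frac j2\,e^{-4j-2}\geq\frac{c\chi_0}{B}\,e^{-C\sqrt{B/\chi_0}} .
\]
\end{enumerate}

\textit{Proof of (b):} Use power $1$ on packets of length one, and power $3$ on all other packets. This policy attains $m_0(\ell)=\lceil\ell/2\rceil$, and the hypothesis gives $\E[D]\leq0$. By \eqref{eq:sandwich}, $m_{1/7}(\ell)\geq4\ell/7$. With $\lambda=0$ and $\lambda'=1/7$ we obtain $Y(\ell)\geq(\ell-7)/2$. Apply Lemma~\ref{lem:block} with $n=1$.

\textit{Proof of (c):} On Link II, every $\lambda\in[3/8,1/2]$ has $\rho(\lambda)=1/4$ and
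\[
0=r_\lambda(2)\leq r_\lambda(1)=\tfrac12-\lambda\leq r_\lambda(3)=\lambda-\tfrac14\leq\tfrac14 .
\]
By \eqref{eq:wald}, the $\lambda$-cost of a schedule is $\ell/4$, plus the sum of $r_\lambda$ over its slots, plus $1/4$ for each surplus unit.

A packet of length $4i+1$ needs a slot at power $3$ or a surplus unit. So it is optimal to use power $3$ once and power $2$ otherwise, which gives $D=1$. A packet of length $4i+2$ needs a slot at a level other than $2$ or a surplus unit. So it is optimal to use power $1$ once and power $2$ otherwise, which gives $D=-1$.

Lemma~\ref{lem:block} therefore applies with $\lambda=3/8$ and $\lambda'=1/2$, and $Y(L)$ is a uniform random sign. Take $n=\lceil64B^2\rceil\leq65B^2$. By \eqref{eq:binom}, the expectation in the lemma is at least $\sqrt n/4-B\geq B$. Hence $\theta_B-\theta^*\geq1/(520B)$, which completes the proof of Theorem~\ref{thm:lower}.

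\end{document}
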